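# STABLE SETS OF A FORCED GRADIENT SYSTEM OF EXPANSIVE TYPE WITH A QUASICONVEX POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space $H$, we study the problem
$$\dot u(t)=\nabla\phi(u(t))+f(t),\qquad u(0)=x,$$
where $\phi$ is quasiconvex, $\nabla\phi$ is $K$-Lipschitz and $f$ is integrable. For each minimizer $p$ of $\phi$, the initial data whose solutions converge strongly to $p$ form a nonempty, compact and connected set, whatever the dimension of $H$. In $\mathbb R^d$ this set is smoothly cellular, that is, an intersection of nested smooth balls. For $d\ge2$ there is no other restriction: for one explicit strongly quasiconvex function, every smoothly cellular set is the set of initial data of the bounded solutions, for a suitable smooth $f\in W^{1,1}$. For the explicit scheme with summable errors, nonemptiness and compactness hold with arbitrary positive step sizes, and the same classification holds in $\mathbb R^d$, $d\ge 2$, with constant steps below $1/K$.

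*2020 Mathematics Subject Classification.* 34G20, 34C11, 39A30, 57N60, 93B05.

*Key words and phrases.* Expansive gradient system; quasiconvex function; bounded solution; cellular set.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $B(x,r)$, $\overline B(x,r)$ denote its open and closed balls. For convex $\phi$, the descent equation $\dot u=-\nabla\phi(u)$ generates a semigroup of contractions [3], and Bruck [6] showed that its orbits converge weakly when $\phi$ has a minimizer. Goudou and Munier [13] treated *quasiconvex* functions, those whose sublevel sets are convex. A differentiable quasiconvex function satisfies
$$\phi(y)\le\phi(x)\ \Longrightarrow\ \langle\nabla\phi(x),x-y\rangle\ge0.\tag{1.1}$$
It is *strongly quasiconvex* if, for some $\alpha>0$ and all $x,y\in H$, $\theta\in[0,1]$,
$$\phi(\theta x+(1-\theta)y)\le\max\{\phi(x),\phi(y)\}-\alpha\theta(1-\theta)\|x-y\|^2 .$$
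In that case the right-hand side of the inequality in (1.1) improves to $\alpha\|x-y\|^2$.

Equations with the opposite sign were studied by Djafari Rouhani [9] for monotone operators. Djafari Rouhani and Rahimi Piranfar [10] then considered
$$\dot u(t)=\nabla\phi(u(t))+f(t),\qquad u(0)=x,\tag{1.2}$$
with $\phi$ quasiconvex, $\nabla\phi$ Lipschitz and $f\in W^{1,1}((0,+\infty);H)$. They proved that a solution either tends to infinity in norm or converges weakly to a critical point. If $\phi$ is strongly quasiconvex, bounded solutions converge strongly to the minimizer. These theorems do not say whether a bounded solution exists, nor how many there are.

We therefore ask: *which initial data give bounded solutions?* For $p\in\operatorname{argmin}\phi$, define the *stable set*
$$S(p)=\{x\in H:\text{ the solution of (1.2) converges strongly to }p\}.$$
For strongly quasiconvex $\phi$, this is exactly the set of data of bounded solutions. It is a single point if $f=0$ or if $\phi$ is convex.

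The answer requires two topological notions. A nonempty compact set $X\subset H$ is *cell-like* if it can be contracted to a point inside each of its neighborhoods. A *smooth ball* in $\mathbb R^d$ is the image of $\overline B(0,1)$ under a $C^\infty$ embedding. A nonempty compact set $X\subset\mathbb R^d$ is *smoothly cellular* if each of its neighborhoods contains a smooth ball with $X$ in its interior. Sets of both kinds are connected. With topological balls, the second definition is Brown's cellularity [5]. The two versions agree for $d\ne4$, by uniqueness of the smooth structure of $\mathbb R^d$ [17, 18, 19]. In the plane they describe the continua with connected complement; see [8].

In Section 2 we prove, for $f\in L^1$ and in every Hilbert space, that $S(p)$ is nonempty, compact and cell-like. In particular, a minimizer guarantees a bounded solution. In finite dimension this follows from a standard argument with nested compact sets. In infinite dimension we obtain the missing compactness from the fact that $\nabla\phi$ is monotone up to an error controlled by the single number $\phi(x)-\phi(y)$. This use of a scalar observable is in the spirit of determining modes [11] and semicontractive maps [4].

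We then show that the stable sets in $\mathbb R^d$, $d\ge2$, are exactly the smoothly cellular sets. All of them occur for the one equation
$$\dot u=\big(2+\sin(2\pi d\log_2\|u\|)\big)\,u+f(t).$$
Section 3 gives the discrete counterparts.

The closest result known to us is Garay's description of global attractors of flows in terms of cellularity [12], where the flow is built to fit the set. Here the vector field is fixed, radial and repelling, and only an integrable additive term is chosen. Our approximation step uses the Lie saturation method of Jurdjevic and Kupka [15], as applied to families of points in [1, 7], and bracket identities like those of [2]. The contraction step combines the idea of vibrational stabilization [16] with the classical linearization of contractions [20]. We also need the disc theorem.

**Lemma 1.1** ([14, Chapter 8, Theorem 3.1]). *If $g_1,g_2:\overline B(0,1)\to\mathbb R^d$ are smooth orientation-preserving embeddings, then $g_2=h\circ g_1$, where $h$ is the time-one map of a smooth, compactly supported, time-dependent vector field on $\mathbb R^d$.*

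## 2. Continuous case

Let $\phi$ be quasiconvex with $K$-Lipschitz gradient, and let $f\in L^1((0,+\infty);H)$. Problem (1.2) has a unique locally absolutely continuous solution, and $\Phi_t:x\mapsto u(t)$ is a homeomorphism of $H$. Put $\varepsilon(t)=\int_t^{+\infty}\|f(s)\|\,ds$.

**Proposition 2.1.** *For all $x,y\in H$,*
$$\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle\ge-\sqrt{2K|\phi(x)-\phi(y)|}\;\|x-y\|.\tag{2.1}$$

*Proof.* Let $\ell=\|y-x\|>0$ and $g(s)=\phi(x+s(y-x)/\ell)$. The left-hand side equals $-\ell\Delta$, where $\Delta=g'(0)-g'(\ell)$. We may suppose $\Delta>0$. Then $g'(0)>0$ or $g'(\ell)<0$, and after exchanging $x$ and $y$ we may suppose $g'(0)>0$.

By (1.1), $g(s)>g(0)$ for $0<s\le\ell$. A second use of (1.1) gives $g'(s)\ge0$. Hence $g'(0)\ge\Delta$ and $g'(s)\ge\max\{\Delta-Ks,0\}$ on $[0,\ell]$. Since $\ell\ge\Delta/K$, integration gives $g(\ell)-g(0)\ge\Delta^2/(2K)$. □

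The first of the next two estimates is [10, Proposition 2.1].

**Proposition 2.2.** *Let $u,v$ be solutions with the same forcing, let $p\in\operatorname{argmin}\phi$, and let $s\le t$. Then*
$$\|u(s)-p\|\le\|u(t)-p\|+\int_s^t\|f(\tau)\|\,d\tau,\tag{2.2}$$
$$\|u(s)-v(s)\|\le\|u(t)-v(t)\|+\int_s^t\sqrt{2K|\phi(u(\tau))-\phi(v(\tau))|}\,d\tau.\tag{2.3}$$

*Proof.* If $\langle\dot w,w\rangle\ge-g\|w\|$ with $g\ge0$, then the derivative of $(\|w\|^2+\eta^2)^{1/2}$ is at least $-g$. Integrate and let $\eta\to0$. This applies to $w=u-p$ by (1.1), and to $w=u-v$ by (2.1). □

**Lemma 2.3.** *Let $Y$ be a smoothly cellular subset of an open set $O\subset\mathbb R^d$. Let $h:O\to\mathbb R^d$ be injective and a locally uniform limit of diffeomorphisms of $\mathbb R^d$. Then $h(Y)$ is smoothly cellular.*

*Proof.* Let $W\supset h(Y)$ be open. Choose a smooth ball $D\subset h^{-1}(W)$ with $Y\subset\operatorname{int}D$, and put $c=\operatorname{dist}(h(Y),h(\partial D))>0$. Take a diffeomorphism $g$ with $\|g-h\|<c/2$ on $D$ and $g(D)\subset W$. The open $c/2$-neighborhood of $h(Y)$ is connected, contains $g(Y)$, and misses $g(\partial D)$. It therefore lies in the interior of the smooth ball $g(D)$. □

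When $H=\mathbb R^d$, mollifying $\phi$ and $f$ shows that $\Phi_t$ and $\Phi_t^{-1}$ satisfy the hypothesis on $h$.

**Theorem 2.4.** *For every $p\in\operatorname{argmin}\phi$, the set $S(p)$ is nonempty, compact and cell-like. Two solutions starting in $S(p)$ coincide if $\phi$ takes the same value on them at every time. If $H=\mathbb R^d$, then $S(p)$ is smoothly cellular.*

*Proof.* Put $B_T=\Phi_T^{-1}\big(\overline B(p,\varepsilon(T))\big)$. These sets are nonempty, closed and contractible. By (2.2), they decrease as $T$ increases, and
$$S(p)=\bigcap_{T\ge0}B_T.\tag{2.4}$$

We claim that if $x_n\in B_{T_n}$ and $T_n\to+\infty$, then $(x_n)$ has a strongly convergent subsequence. The corresponding solutions satisfy $\|u_n(t)-p\|\le\varepsilon(t)$ on $[0,T_n]$. Since $\nabla\phi(p)=0$, on this interval the real functions $\phi(u_n(t))$ are uniformly bounded and
$$\Big|\frac d{dt}\phi(u_n(t))\Big|\le K\varepsilon(0)\big(K\varepsilon(0)+\|f(t)\|\big).$$
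By the Arzelà–Ascoli theorem, a subsequence of them converges uniformly on bounded intervals. Along this subsequence, (2.3) gives, for each $T$,
$$\limsup_{n,m\to+\infty}\|x_n-x_m\|\le2\varepsilon(T).$$
As $\varepsilon(T)\to0$, the subsequence is Cauchy. This proves the claim, and the limit lies in $S(p)$ by (2.4).

The claim shows that $S(p)$ is nonempty and compact, and that every open set containing $S(p)$ contains some $B_T$. Thus $S(p)$ is cell-like. In $\mathbb R^d$, each $B_T$ is smoothly cellular by Lemma 2.3, and hence so is $S(p)$. The uniqueness assertion follows from (2.3) with $s=0$ and $t\to+\infty$. □

**Corollary 2.5.** (i) *If $\phi$ is strongly quasiconvex, it has a unique minimizer $p$, and $S(p)$ is the set of initial data of bounded solutions.*

(ii) *If $\phi$ is convex near a minimizer $p$, then $S(p)$ is a single point. This applies when $\phi$ is strongly quasiconvex and $C^2$ near $p$.*

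*Proof.* (i) By the strong form of (1.1), the set $\{\phi\le\phi(x)\}$ lies in $\overline B(x,\|\nabla\phi(x)\|/\alpha)$. Sublevel sets are therefore weakly compact, so a minimizer $p$ exists, and it is unique. Moreover,
$$\langle\nabla\phi(x),x-p\rangle\ge\alpha\|x-p\|^2.\tag{2.5}$$
If $u(0)\notin S(p)$, then $w(t)=\|u(t)-p\|-\varepsilon(t)$ is eventually positive, by (2.4). From then on $\dot w\ge\alpha w$ by (2.5), so $u$ is unbounded.

(ii) The distance between two solutions converging to $p$ is eventually nondecreasing and tends to zero. Hence they meet, and so coincide. In the $C^2$ case, (2.5) gives $D^2\phi(p)\ge\alpha I$, so $\phi$ is convex near $p$. □

**Example 2.6.** A critical point cannot replace the minimizer in Theorem 2.4. Take $\phi(x)=\arctan(x^3)$, as in [10], and $f(t)=(1+t)^{-2}$. A bounded solution would increase to the only critical point, $0$. For large $t$, the function $v=(1+t)u$ would then satisfy
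$$(1+t)\dot v\ge2v^2+v+1\ge v^2+3/4,$$
and would blow up in finite time. Thus no solution is bounded.

We turn to the converse of Theorem 2.4. Let $H=\mathbb R^d$ with $d\ge2$, and set
$$b=\frac{2\pi d}{\log2},\qquad a(r)=2+\sin(b\log r),\qquad\phi_d(x)=\int_0^{\|x\|}r\,a(r)\,dr .$$
Note that $b>2d$ and $a(2^{-1/d}r)=a(r)$. For $r>0$ and unit vectors $e$,
$$\nabla\phi_d(re)=a(r)\,re,\qquad D^2\phi_d(re)=a(r)I+b\cos(b\log r)\,e\otimes e.\tag{2.6}$$
So $\nabla\phi_d$ is Lipschitz with $K=b+3$. Also, $\phi_d$ is strongly quasiconvex with $\alpha=1/2$, because $a\ge1$ and
$$\|\theta x+(1-\theta)y\|^2\le\max\{\|x\|^2,\|y\|^2\}-\theta(1-\theta)\|x-y\|^2 .$$

For $z\neq0$ and $h=2^{-k}$, $k\in\mathbb N$, put
$$V_{z,h}(x)=h^{-1}\big(\nabla\phi_d(z+hx)-\nabla\phi_d(z)\big).$$
At $r_0=\exp(\pi/(2b))$ we have $a=3$, $a'=0$ and $a''=-b^2/r_0^2$. Taylor's formula gives, locally uniformly in $x$,
$$V_{z,h}(x)=D^2\phi_d(z)x+O(h),\qquad V_{r_0e,h}(x)=3x-\frac{hb^2}{2r_0}\langle e,x\rangle^2e+O(h^2).\tag{2.7}$$

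Let $\mathcal A$ be the family of maps $\Phi_T$ for $\phi=\phi_d$, with $T>0$ and $f\in C_c^\infty((0,T);\mathbb R^d)$. Each map is considered together with its forcing, and its *cost* is $\|f\|_{L^1}+\|\dot f\|_{L^1}$. For $k\in\mathbb Z$, write $F^{[k]}(x)=2^{-k}F(2^kx)$. Concatenating and rescaling forcings, we obtain the following property.

**(A)** The members of $\mathcal A$ are homeomorphisms of $\mathbb R^d$ and locally uniform limits of diffeomorphisms. The family is closed under composition, and cost is subadditive. If $F\in\mathcal A$, then $F^{[k]}\in\mathcal A$ and $\operatorname{cost}F^{[k]}=2^{-k}\operatorname{cost}F$.

A map is *approximable* if, on each compact subset of its domain, it is a uniform limit of members of $\mathcal A$. Approximable maps are closed under limits, dyadic rescaling and composition. For a composition, approximate the outer map first and use the continuity of its approximant.

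We may also use forcings of bounded variation on $[0,T]$. Their cost is the $L^1$ norm plus the variation of their extension by zero. After a small delay and mollification, the corresponding map is approximated by members of $\mathcal A$ of no larger cost.

In particular, a Lipschitz, piecewise smooth path $z(t)$ is a solution for the forcing $\dot z-\nabla\phi_d(z)$. Let $E^\tau_{y,y'}$ be the map obtained when $z$ runs along the segment from $y$ to $y'$ at constant speed, in time $\tau\le1$. Gronwall's inequality and a direct estimate of the forcing give
$$\|E^\tau_{y,y'}(y+v)-y'-v\|\le(\exp(K\tau)-1)\|v\|,\qquad\operatorname{cost}E^\tau_{y,y'}\le\frac{C(\|y\|+\|y'\|)}{\tau},\tag{2.8}$$
with $C$ depending only on $d$. Letting $\tau\to0$ shows that translations are approximable.

**Proposition 2.7.** *The time-one map of every smooth, compactly supported, time-dependent vector field on $\mathbb R^d$ is approximable.*

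*Proof.* Call a locally Lipschitz vector field *admissible* if its forward flow maps are approximable on their domains.

*Step 1.* Suppose that on each ball there are approximable maps $G_\tau$, for $\tau$ in a sequence tending to $0^+$, such that
$$G_\tau(x)=x+\tau V(x)+o(\tau)\quad\text{uniformly}.\tag{2.9}$$
Then $V$ is admissible. Indeed, as for Euler's method, the $\lfloor t/\tau\rfloor$-th iterate of $G_\tau$ converges to the time-$t$ map of $V$, uniformly on compact subsets of its domain.

Apply this criterion to short-time flows and their compositions. It shows that the admissible fields form a convex cone, which contains every locally Lipschitz field that is a locally uniform limit of its members. Applied to the commutator of two flows of duration $\sqrt\tau$, it shows that
$$\mathcal L=\{V\text{ smooth}:V\text{ and }-V\text{ are admissible}\}$$
is a Lie algebra.

*Step 2.* We show that $\mathcal L$ contains the constant fields and, for all unit vectors $e$, the fields
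$$\langle e,x\rangle e,\qquad\langle e,x\rangle^2e.\tag{2.10}$$
Constant fields generate translations, so they belong to $\mathcal L$. The flow of $V_{z,h}$ is conjugate, by a translation and a dyadic dilation, to that of (1.2) with constant forcing $-\nabla\phi_d(z)$. So $V_{z,h}$ is admissible. By (2.7) and (2.6), the linear fields $2x\pm b\langle e,x\rangle e$ are admissible too.

Summing those with the minus sign over an orthonormal basis gives $(2d-b)x$. Thus $-x$ is admissible, and consequently so are $\pm\langle e,x\rangle e$. Finally, the admissible fields $h^{-1}(V_{r_0e,h}(x)-3x)$ converge to a negative multiple of $\langle e,x\rangle^2e$. Replacing $e$ by $-e$ gives the other sign.

*Step 3.* The linear fields in (2.10) span the symmetric matrices, whose brackets span the antisymmetric ones. So $\mathcal L$ contains all linear fields. For any two coordinates $x_1,x_2$ of an orthonormal frame and $k\ge1$,
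$$\begin{aligned}
[x_1^2\partial_1,\;x_1^k\partial_2]&=k\,x_1^{k+1}\partial_2,\\
[x_1^{k-1}\partial_2,\;x_2^2\partial_2]&=2\,x_1^{k-1}x_2\partial_2,\\
[x_1^k\partial_2,\;x_2\partial_1]&=x_1^k\partial_1-k\,x_1^{k-1}x_2\partial_2.
\end{aligned}$$
These identities put $x_1^k\partial_2$, then $x_1^{k-1}x_2\partial_2$, then $x_1^k\partial_1$ in $\mathcal L$. Hence $\langle e,x\rangle^kw\in\mathcal L$ for all $e,w,k$. Such fields span the polynomial vector fields, so every smooth field is admissible by the Weierstrass theorem. A time-dependent flow is a limit of compositions of autonomous flows, and the result follows. □

Proposition 2.7 gives no bound on the cost. To sum infinitely many costs, we will first shrink sets at bounded cost without distorting them more and more.

**Lemma 2.8.** *Let $s$ be smooth near $0\in\mathbb R^d$, with $s(0)=0$ and $Ds(0)=I/2$, and let $s^j$ be its $j$-th iterate. Then $2^js^j$ converges uniformly on some ball about $0$ to an injective map.*

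*Proof.* On a small ball $\overline B(0,\rho)$ we have $\|s(w)\|\le\frac34\|w\|$ and $\|2Ds(w)-I\|\le C\|w\|$. Thus $D(2^js^j)$ is a product of $j$ factors, the $i$-th of which is within $C\rho(3/4)^i$ of $I$, for $0\le i<j$. These products converge uniformly and, for small $\rho$, stay within $1/2$ of $I$. The limit $\kappa_0$ of $2^js^j$ therefore satisfies $\|\kappa_0(v)-\kappa_0(w)\|\ge\|v-w\|/2$. □

**Proposition 2.9.** *There are maps $P_j\in\mathcal A$, $j\ge1$, of uniformly bounded cost, such that $4^jP_j$ converges uniformly on $\overline B(0,1)$ to an injective map $\kappa$.*

*Proof.* Let $e_1,\dots,e_d$ be the standard basis, $e_{d+1}=e_1$, and $z_0=r_0e_1$. We build a path from $z_0$ to $z_0/2$. For $i=1,\dots,d$, it moves inward along the axis of $e_i$, from radius $2^{-(i-1)/d}r_0$ to radius $2^{-i/d}r_0$. It then moves along the sphere of the latter radius to the axis of $e_{i+1}$. The $d$ radial motions are scaled copies of one another, and all the motions together take time at most $1/K$. In addition, during each radial motion the path pauses for a time $\sigma$ at the radius where $\cos(b\log r)=-1$.

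By (2.6), the Hessian is $3I$ on these spheres and is diagonal on the axes. By symmetry, its time integral along the path is
$$\big(c-\sigma(b-2d)\big)I,$$
where $|c|\le1$ and $c$ does not depend on $\sigma$. Choose $\sigma>0$ so that this equals $-(\log4)I$. Let $F$ be the map generated by the forcing of this path. The path avoids the origin, so $F$ is smooth near $z_0$. Since the Hessians commute,
$$F(z_0)=z_0/2,\qquad DF(z_0)=I/4.$$

Lemma 2.8 applies to $s(w)=2F(z_0+w)-z_0$, and by induction
$$F^{[j-1]}\circ\dots\circ F^{[0]}(z_0+w)=2^{-j}\big(z_0+s^j(w)\big).$$
Define
$$P_j=E^{1/j}_{2^{-j}z_0,\,0}\circ F^{[j-1]}\circ\dots\circ F^{[0]}\circ E^1_{0,z_0}.$$
By (2.8), the costs are bounded, and $4^jP_j(x)\to\kappa_0(E^1_{0,z_0}(x)-z_0)$ uniformly on a small ball about $0$. The limit is injective. One fixed dyadic rescaling makes this ball contain $\overline B(0,1)$. Finally, replace $P_j$ by a member of $\mathcal A$ of no larger cost that is within $4^{-j}/j$ of it on $\overline B(0,1)$. □

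Each $P_j$ constructed here has duration at least $1$.

**Proposition 2.10.** *There is $R>1$ with the following property. If $k_0\in\mathbb Z$ and $X\subset B(0,2^{-k_0})$ is smoothly cellular, then there are integers $k_0<k_1<\cdots$ and maps $F_n\in\mathcal A$, each having a rescaled $P_j$ as a factor, such that $G_n=F_n\circ\dots\circ F_1$ satisfies:*

(i) $\sum_{m>n}\operatorname{cost}F_m\le R\,2^{-k_n}$ *for $n\ge0$;*

(ii) $G_n(X)\subset B(0,2^{-k_n})$ *for $n\ge1$;*

(iii) *if $n\ge1$ and $\|G_n(x)\|\le R\,2^{-k_n}$, then $\operatorname{dist}(x,X)<1/n$.*

*Proof.* Let $R=2+2\sup_j\operatorname{cost}P_j$. We first show that if $Y\subset B(0,1)$ is smoothly cellular and $U\supset Y$ is open, then there are $F\in\mathcal A$ and $j\ge1$ with
$$\operatorname{cost}F\le R/2,\qquad F(Y)\subset B(0,4^{-j}),\qquad\overline B(0,R4^{-j})\subset F(U).\tag{2.11}$$

We may assume $U\subset B(0,1)$. By invariance of domain, $\kappa$ maps $B(0,1)$ homeomorphically onto an open set. By (A) and Lemma 2.3, $\kappa(Y)$ is smoothly cellular. Choose a smooth ball $D'=g_1(\overline B(0,1))\subset\kappa(U)$, with $g_1$ orientation preserving and $\kappa(Y)\subset\operatorname{int}D'$.

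There is a radial orientation-preserving embedding $g_2$ that sends the compact set $g_1^{-1}(\kappa(Y))$ into $B(0,1)$ and the unit sphere outside $\overline B(0,R)$. Lemma 1.1 and Proposition 2.7 now give $Q\in\mathcal A$ with
$$Q(\kappa(Y))\subset B(0,1),\qquad\|Q\|>R\ \text{ on }\partial D'.$$
Set $F=Q^{[2j]}\circ P_j$ and $D=\kappa^{-1}(D')\subset U$. As $j\to+\infty$, the maps $4^jF=Q\circ(4^jP_j)$ converge to $Q\circ\kappa$ uniformly on $\overline B(0,1)$, and $\operatorname{cost}Q^{[2j]}\to0$. For large $j$, the first two conditions of (2.11) hold, and $\|F\|>R4^{-j}$ on $\partial D$. The connected set $\overline B(0,R4^{-j})$ then meets $F(D)$ but not its boundary. It therefore lies in $F(D)$, which proves (2.11).

Now start with $G_0=I$. Given $G_n$ with $G_n(X)\subset B(0,2^{-k_n})$, apply (2.11) to
$$Y=2^{k_n}G_n(X),\qquad U=2^{k_n}G_n\big(\{x:\operatorname{dist}(x,X)<1/(n+1)\}\big).$$
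Here $Y$ is smoothly cellular by Lemma 2.3. Put $F_{n+1}=F^{[k_n]}$ and $k_{n+1}=k_n+2j$. Then (ii) and (iii) hold at step $n+1$. Also $\operatorname{cost}F_{n+1}\le R\,2^{-k_n-1}$, and summation gives (i). □

**Theorem 2.11.** *Let $d\ge2$ and $X\subset\mathbb R^d$. The following are equivalent.*

(i) *$X$ is smoothly cellular.*

(ii) *$X=S(p)$ for some quasiconvex $\phi$ with Lipschitz gradient, some minimizer $p$ of $\phi$, and some $f\in L^1$.*

(iii) *$X$ is the set of initial data of the bounded solutions of (1.2) with $\phi=\phi_d$, for some $f\in C^\infty\cap W^{1,1}((0,+\infty);\mathbb R^d)$.*

*In* (iii) *one can arrange $\|f\|_{W^{1,1}}\le C_d\max_{x\in X}\|x\|$, with $C_d$ depending only on $d$. Every forcing as in* (iii) *satisfies $\|f\|_{L^1}\ge\max_{x\in X}\|x\|$.*

*Proof.* Corollary 2.5 shows that (iii) implies (ii), and Theorem 2.4 shows that (ii) implies (i). The lower bound follows from (2.4) with $T=0$.

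Assume (i). If $X=\{0\}$, take $f=0$. Otherwise choose $k_0$ with
$$\max_X\|x\|<2^{-k_0}\le2\max_X\|x\|,$$
and concatenate the forcings of the maps $F_n$ of Proposition 2.10. Each has duration at least $1$, so this defines a smooth $f$ on $[0,+\infty)$, with $\|f\|_{W^{1,1}}\le R2^{-k_0}$. At the end $T_n$ of the $n$-th piece, $\Phi_{T_n}=G_n$ and $\varepsilon(T_n)\le R2^{-k_n}$.

If $x\in X$, then $u(T_n)\to0$, and (2.2) gives $u(t)\to0$. Conversely, if $x\in S(0)$, then $\|G_n(x)\|\le\varepsilon(T_n)$ for all $n$. Proposition 2.10(iii) then gives $x\in X$. Hence $S(0)=X$, and Corollary 2.5(i) completes the proof. □

**Remark 2.12.** Taking $X$ to be a ball shows that a single small forcing can drive an open set of solutions to the minimizer, although the unforced system repels every other point exponentially. In the plane, $X$ may equally be a pseudo-arc or the Mandelbrot set. By Corollary 2.5(ii), none of this is possible for a strongly quasiconvex function of class $C^2$.

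These examples persist when $\phi_d$ is defined by the same formula on a Hilbert space containing $\mathbb R^d$. The component $w$ of a solution orthogonal to $\mathbb R^d$ satisfies $\dot w=a(\|u\|)w$, so it vanishes if $u$ is bounded.

## 3. Discrete case

We now consider the scheme of [10],
$$u_{n+1}=u_n+\lambda_n\nabla\phi(u_n)+f_n,\qquad u_0=x\in H,\tag{3.1}$$
where $\phi$ is quasiconvex with $K$-Lipschitz gradient, $\lambda_n>0$, and $(f_n)\in\ell^1$. Put $\varepsilon_n=\sum_{m\ge n}\|f_m\|$. In this section $S(p)$ is the set of $x$ for which $u_n\to p$ strongly.

**Proposition 3.1.** *Let $p\in\operatorname{argmin}\phi$ and $\lambda>0$. The map $\Psi=I+\lambda\nabla\phi$ is onto, and for all $x,y\in H$,*
$$\|x-p\|\le\|\Psi(x)-p\|,\qquad\|x-y\|\le\|\Psi(x)-\Psi(y)\|+\lambda\sqrt{2K|\phi(x)-\phi(y)|}.\tag{3.2}$$

*Proof.* Given $z\in H$, the function $\lambda\phi(x)+\frac12\|x-z\|^2$ is coercive and weakly lower semicontinuous. Any of its minimizers satisfies $\Psi(x)=z$. For (3.2), bound $\langle\Psi(x)-p,x-p\rangle$ from below by (1.1), and $\langle\Psi(x)-\Psi(y),x-y\rangle$ from below by (2.1). Then use the Cauchy–Schwarz inequality. □

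**Theorem 3.2.** *Let $p\in\operatorname{argmin}\phi$.*

(i) *For arbitrary positive step sizes, $S(p)$ is nonempty and compact.*

(ii) *If $\lambda_nK<1$ for all $n$, then $S(p)$ is cell-like, and it is smoothly cellular when $H=\mathbb R^d$.*

(iii) *If $\phi$ is strongly quasiconvex and $\inf_n\lambda_n>0$, then $S(p)$ is the set of initial data of bounded sequences.*

*Proof.* (i) Let $B_N$ be the set of $x$ for which $\|u_N-p\|\le\varepsilon_N$. By Proposition 3.1, these closed sets are nonempty and decreasing, and their intersection is $S(p)$.

Take $x^i\in B_{N_i}$ with $N_i\to+\infty$, and let $(u_n^i)$ be the corresponding sequences. After a diagonal extraction, $\phi(u^i_n)$ converges as $i\to+\infty$, for every $n$. By (3.2), for $N_i,N_j\ge N$,
$$\|x^i-x^j\|\le2\varepsilon_N+\sum_{n<N}\lambda_n\sqrt{2K|\phi(u^i_n)-\phi(u^j_n)|}.$$
Hence the extracted sequence is Cauchy. It follows that $S(p)$ is nonempty and compact, and that each of its neighborhoods contains some $B_N$.

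(ii) Each step of (3.1) is now a homeomorphism, by the contraction principle, so $B_N$ is contractible. In $\mathbb R^d$, mollifying $\phi$ shows that each step and its inverse are uniform limits of diffeomorphisms. Thus $B_N$ is smoothly cellular by Lemma 2.3. Both assertions follow.

(iii) By (2.5), the numbers $w_n=\|u_n-p\|-\varepsilon_n$ satisfy $w_{n+1}\ge(1+\alpha\lambda_n)w_n$. If $x\notin S(p)$, then some $w_n$ is positive, and $w_n\to+\infty$. □

**Example 3.3.** Large steps can disconnect $S(p)$. Take $\phi=\phi_d$ and a constant step $\lambda>1/(b-2)$. The radial profile $r(1+\lambda a(r))$ of $\Psi$ is analytic on $(0,+\infty)$, is comparable to $r$, and is decreasing near the radii where $\cos(b\log r)=-1$. So some fiber $\Psi^{-1}(y)$ is finite and has at least two points. With $f_0=-y$ and $f_n=0$ for $n\ge1$, this fiber is $S(0)$.

The classification does not require the step sizes to tend to zero.

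**Theorem 3.4.** *Let $d\ge2$, $\phi=\phi_d$, and $\lambda_n\equiv\lambda$ with $0<\lambda<1/(b+3)$. A set $X\subset\mathbb R^d$ is the set of initial data of the bounded solutions of (3.1), for some $(f_n)\in\ell^1$, if and only if it is smoothly cellular.*

*Proof.* Necessity follows from Theorem 3.2. For sufficiency, let $\mathcal A$ now consist of the finite compositions of $\Psi=I+\lambda\nabla\phi_d$ and translations. The cost of a composition is the sum of the lengths of its translations. Property (A) holds because $\lambda K<1$ and $\Psi^{[k]}=\Psi$.

Steps 1 and 3 of the proof of Proposition 2.7 apply to any family satisfying (A). The proof of Proposition 2.10 uses only (A) and the conclusions of Propositions 2.7 and 2.9. We must therefore verify Step 2 and Proposition 2.9 for the new family.

*Verification of Step 2.* Translations belong to $\mathcal A$. So do the maps
$$x\mapsto h^{-1}\big(\Psi(z+hx)-\Psi(z)\big)=x+\lambda V_{z,h}(x).$$
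By (2.7), the linear maps $D\Psi(z)$, $z\ne0$, are approximable. Write $\vartheta=b\log r$ and $\beta=1+\lambda(2+\sin\vartheta)$. Then
$$D\Psi(re)=\beta I+\lambda b\cos\vartheta\;e\otimes e,\qquad\prod_{i=1}^dD\Psi(re_i)=m(\vartheta)I,$$
where $m(\vartheta)=\beta^{d-1}(\beta+\lambda b\cos\vartheta)>0$. Clearly $m(0)>1$. Since $b>2d$, the arithmetic–geometric mean inequality gives $m(\pi)<1$. Thus $m$ takes every value near $1$, and every positive multiple of $I$ is approximable.

Dividing $D\Psi(re)$ by $\beta$, we see that $I+t\,e\otimes e$ is approximable for all small $t$ of either sign. By (2.9), $\langle e,x\rangle e\in\mathcal L$. Next, (2.7) gives
$$\frac{x+\lambda V_{r_0e,h}(x)}{1+3\lambda}=x-hc\,\langle e,x\rangle^2e+O(h^2),\qquad c>0 .$$
Applying (2.9) to $e$ and $-e$, we obtain $\langle e,x\rangle^2e\in\mathcal L$.

*Verification of Proposition 2.9.* Choose an integer $q$ and a radius $r$ with $m(\vartheta)^q=1/4$. Let $F$ be the $q$-th iterate of the composition of the $d$ maps $x\mapsto\Psi(re_i+x)-\Psi(re_i)$. It is smooth near $0$, with $F(0)=0$ and $DF(0)=I/4$. For $s=2F$, the maps
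$$P_j=F^{[j-1]}\circ\dots\circ F^{[0]}=2^{-j}s^j$$
have cost at most $2\operatorname{cost}F$. Lemma 2.8 and one dyadic rescaling give the required convergence on $\overline B(0,1)$.

*Conclusion.* Apply Proposition 2.10 to $\Psi(X)$, which is smoothly cellular by Lemma 2.3. Perform $\Psi,F_1,F_2,\dots$ in this order. Each $F_n$ contains a factor $\Psi$. Collecting the translations between consecutive factors $\Psi$ therefore defines a scheme (3.1), with $(f_n)\in\ell^1$.

Since $\|\Psi(y)\|\ge\|y\|$, the norm of a point falls, over any part of this process, by at most the cost of that part. Consequently $u_n\to0$ if and only if $G_n(\Psi(x))\to0$, and in that case $\|G_n(\Psi(x))\|\le R2^{-k_n}$ for every $n$. By Proposition 2.10(ii) and (iii), this happens exactly when $\Psi(x)\in\Psi(X)$. Hence $S(0)=X$, and Theorem 3.2(iii) completes the proof. □

Multiplying $\phi_d$ by a positive constant extends Theorem 3.4 to any prescribed $K$ and $\lambda$ with $\lambda K<1$.

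**Open problem.** In infinite dimension we have shown that stable sets of (1.2) are cell-like, and we have realized the smoothly cellular subsets of finite-dimensional subspaces. We do not know whether every cell-like compact subset of $\ell^2$ is a stable set for some $\phi$, $p$ and $f$.

## 4. Conclusions

For a quasiconvex function with Lipschitz gradient and an integrable forcing, every minimizer is the strong limit of some solution of the expansive system, in any Hilbert space. The corresponding initial data form a compact connected set. Convexity reduces this set to a point. Strong quasiconvexity does not: in $\mathbb R^d$, $d\ge2$, one explicit function produces exactly the smoothly cellular sets as the forcing varies. For the explicit scheme, existence and compactness survive arbitrary positive steps, and the classification survives constant steps below $1/K$. Connectedness can fail for large steps, and it would be of interest to describe the stable sets in that range.
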